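# Relations among integrals of multivariate exponentials: Generic independence and certificates of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moment method for integrals $\int g\,e^h$ of polynomials $g,h$ rests on linear relations obtained by integration by parts. We ask whether these integrals satisfy other relations when the data are algebraic numbers. For every polytope, and every $h$ of degree at least two satisfying an explicit generic condition, they do not. The integrals left after integration by parts are algebraically independent, even over the field generated by all exponentials of algebraic numbers. Without genericity, we exhibit an identity that integration by parts with polynomial data cannot prove in any number of variables. However, every linear identity among such integrals over the $n$-cube, multiplied by a power of $\pi$, follows from Stokes' formula with semialgebraic data in dimension $8n^2+11n+4$.

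*Keywords:* Moment relaxation; Multivariate exponentials; Stokes constraints; Algebraic independence; Exponential periods

## 1. Introduction

Normal probabilities, order statistic probabilities and many normalizing constants are given by integrals

$$\rho=\int_\Omega g(x)e^{h(x)}\,dx, \tag{1}$$

where $g$ and $h$ are polynomials. Bertsimas, Doan and Lasserre [4] integrate by parts until only exponentials at the vertices of $\Omega$ remain as data. They combine the resulting linear relations with positivity to obtain convergent semidefinite bounds on $\rho$. Such relations, now called Stokes constraints, are a standard part of the moment approach (see Lasserre [16] and Tacchi et al. [20]). The paper [4] ends by proposing to use them to eliminate variables. This raises two questions: how many variables must remain, and does integration by parts find all relations?

The second question is a case of the conjecture of Kontsevich and Zagier [14], in the exponential setting developed by Fresán and Jossen [9]. Huber and Wüstholz [10] determine the linear relations among ordinary one-dimensional periods. Ayoub [1,2] proves a version of the conjecture for functions of a parameter, with an unrestricted number of auxiliary variables; see also Bakker and Tsimerman [3]. For normal probabilities of polyhedra in general position, Koyama [15] finds the rank of the differential system in the parameters. These results do not determine the relations among the numbers (1) for a given multivariate $h$.

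### 1.1. Contributions and paper outline

All coefficients and vertices are algebraic numbers. After the definitions in Section 2, we prove three results.

(1) In Section 3, $\Omega$ is any polytope and $h$ has degree $d\ge2$. We assume that the leading form of $h$ is nonsingular along every face, and that the critical values of $h$ on the faces have distinct differences. Then integration by parts generates *all polynomial relations* among the moments (Theorem 1). On a box, exactly $(d+1)^n-2^n$ algebraically independent integrals remain besides the vertex exponentials.

(2) In Section 4.1, we show that completeness fails for special data. An identity between two quartic exponentials has no derivation with polynomial data, however many variables are added (Theorem 2).

(3) In Section 4.2, we drop all genericity. Up to a power of $\pi$, every linear identity among integrals (1) over the $n$-cube has a semialgebraic Stokes certificate of dimension $O(n^2)$, whatever the degrees and the number of terms (Theorem 3). Without the bound, a statement of this type can be deduced from the theorems of Beukers [6] and Ayoub [2]. The contribution here is the bound, and its proof does not use [1,2].

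The use of distinct differences of critical values to study a differential Galois group comes from Katz [13]. We combine it with a deformation of $h$ and the transcendence of $\pi$ to link the faces to one another.

## 2. Moment framework

Let $k\subset\mathbb C$ be the field of algebraic numbers and let $\mathbb E=k(e^\alpha:\alpha\in k)$.

### 2.1. Integral formulation

Let $\Omega\subset\mathbb R^n$ be a polytope of dimension $n\ge1$ with algebraic vertices, and let $h$ have degree $d\ge 2$. Faces are nonempty and include $\Omega$. For a face $\varphi$, put $z_\varphi(u)=\int_\varphi ue^h$, with Euclidean measure. At a vertex this means evaluation. If $v$ is parallel to $\varphi$, integration by parts gives

$$z_\varphi(\partial_vu+u\,\partial_vh)=\sum_{\psi\text{ facet of }\varphi}\langle v,\nu_\psi\rangle\,z_\psi(u), \tag{2}$$

where $\nu_\psi$ is the outer unit normal within $\varphi$. Consider the following condition.

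**(H1)** For every face of positive dimension, the leading form of $h$, restricted to the complexified direction space of the face, has no critical point except the origin.

Under (H1), $h$ has $(d-1)^{\dim\varphi}$ critical points on the complex affine hull $\varphi_{\mathbb C}$, counted with multiplicity. A vertex counts as one critical point. List all these points as $\xi_1,\dots,\xi_N$, where

$$N=\sum_\varphi(d-1)^{\dim\varphi},$$

and put $c_a=h(\xi_a)$. The other two conditions are:

**(H2)** The values $c_1,\dots,c_N$ are distinct.

**(H3)** The differences $c_a-c_b$, over ordered pairs $a\ne b$, are distinct.

Clearly (H3) implies (H2).

On each face choose algebraic affine coordinates. Then choose monomials, including $1$, that form a basis modulo the partial derivatives of the leading form. This gives $N$ monomials $b_i$, each attached to a face $\varphi_i$. We call $z_{\varphi_i}(b_i)$ a *master integral* if $\varphi_i$ is not a vertex. Their number is denoted by $N_0$.

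**Lemma 1.** *The complex polynomials satisfying* (H1) *and* (H2) *form a nonempty Zariski open set $\mathcal U$. The same holds for* (H1) *and* (H3).

**Proof.** The conditions are given by nonvanishing of resultants, and (H1) holds generically on each face. Add a generic linear function to $h$. By Sard's theorem the critical points become nondegenerate. They also become distinct, since a critical point on $\varphi_{\mathbb C}$ generically avoids any given proper affine subspace.

The $c_a$ are now locally holomorphic in $h$, with derivative $u(\xi_a)$ in the direction $u$. Suppose that $c_a+c_b=c_e+c_f$ identically. Take $u=\ell$ and $u=\ell^2$, where $\ell$ is linear and separates the critical points. This gives $\{a,b\}=\{e,f\}$. Hence (H3) holds generically. $\square$

### 2.2. Cubes and E-functions

Let $\mathcal E_n$ be the set of finite sums $F=\sum g_ie^{h_i}$ with $g_i,h_i\in k[x_1,\dots,x_n]$. Put

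$$\rho(F)=\int_{[0,1]^n}F\,dx,\qquad S_iG=\partial_iG-G|_{x_i=1}+G|_{x_i=0}.$$

Then $\rho(S_iG)=0$. After triangulation and polynomial substitution, integrals over polytopes have the form $\rho(F)$. So do the iterated integrals with polynomial limits in [4]. A polynomial relation of degree $D$ among $n$-fold integrals is an equation $\rho(F)=0$ with $F\in\mathcal E_{Dn}$.

An *E-function* is a series $\sum a_jt^j/j!$ with $a_j\in k$ that satisfies a linear differential equation over $k(t)$, and for which $(a_0,\dots,a_j)$ has logarithmic height $O(j)$. We use the following theorems of Siegel–Shidlovskii and Beukers [6, Theorem 1.1 and Corollary 1.4].

**(E)** *Let $f_1,\dots,f_r$ be E-functions satisfying a first order linear system over $k[t^{\pm1}]$. The transcendence degree of their values at $1$ over $k$ equals that of the functions over $k(t)$. If the functions are linearly independent over $k(t)$, the values are linearly independent over $k$.*

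A *cell* is a pair $(I,h)$, where $I$ is a finite index set and $h\in k[x_I]$. Its facets are obtained by setting one $x_i$ to $0$ or $1$. For a finite set $\mathcal H$ of cells closed under taking facets, define

$$Q(\mathcal H)=\bigoplus_{(I,h)\in\mathcal H}k[t^{\pm1}][x_I]\,e^{th}\Big/\big\langle \partial_iG-G|_{x_i=1}+G|_{x_i=0}\big\rangle,$$

where the two restrictions are placed in the corresponding facets. This is a module over $\mathcal D=k[t^{\pm1}]\langle\partial_t\rangle$, and integration is $\mathcal D$-linear on it.

**Lemma 2.** *Every $\mathcal D$-subquotient of $Q(\mathcal H)$ is free of finite rank over $k[t^{\pm1}]$. For $g,h\in k[x]$, the function $\rho(ge^{th})$ is an E-function.*

**Proof.** The quotient of $k[t^{\pm1}][x_I]e^{th}$ by the images of the $\partial_i$ is finitely generated over $k[t^{\pm1}]$. Indeed, it is the localized Fourier transform of a Gauss–Manin module, which is regular holonomic [19, Section V.2]. Filtering by $|I|$ gives finite generation of $Q(\mathcal H)$. A finitely generated $k[t^{\pm1}]$-module with a connection is free.

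In particular, $\rho(ge^{th})$ satisfies a differential equation. Its coefficients $a_j=\rho(gh^j)$ lie in one number field and have exponentially bounded conjugates. For a fixed integer $D$, a common denominator of $a_0,\dots,a_j$ is $D^{j+1}\operatorname{lcm}(1,\dots,1+\deg g+j\deg h)^n=e^{O(j)}$. $\square$

## 3. Algebraic independence

We return to the polytope $\Omega$ and study the vector

$$y(h,t)=\Big(\int_{\varphi_i}b_ie^{th}\Big)_{i=1}^N.$$

In Lemmas 3–5, the coefficients $h_\alpha$ of $h$ may be arbitrary complex numbers.

**Lemma 3.** *Assume* (H1). *For $t\neq0$, the relations* (2) *for $th$ reduce every moment to a linear combination of the entries of $y$. Locally in $h$, the vector $y$ satisfies an integrable system*

$$\partial_ty=Ay,\qquad \partial_{h_\alpha}y=B_\alpha y, \tag{3}$$

*where $A$ and $B_\alpha/t$ are polynomials in $1/t$, holomorphic in $h$. The eigenvalues of $A(\infty)$ are the $c_a$, and $t=0$ is at worst a regular singular point. For algebraic data, all coefficients are algebraic.*

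**Proof.** Give a polynomial $u$ on $\varphi$ the weight $w=\deg u+\dim\varphi$, and let $w_i$ be the weight of $b_i$. By induction on the degree, $u$ is a combination of chosen monomials of degree at most $\deg u$, plus a sum $\sum u_l\partial_lh$ with $\deg u_l\le\deg u-d+1$. Relation (2) replaces this sum by $1/t$ times terms of weight at most $w-d$. Thus $u$ reduces to $\sum r_jb_j$, where $r_j$ is a polynomial in $1/t$ of degree at most $(w-w_j)/d$.

The reduction is unique. To see this, form the double complex of polynomial forms on all faces, with differentials $\mathrm d+t\,\mathrm dh\wedge$ and the signed restrictions. Its top cohomology is the space of integrands modulo (2). On each face, the graded complex for the degree filtration is the Koszul complex of a regular sequence, by (H1). So each face contributes only in top degree, with dimension $(d-1)^{\dim\varphi}$. The total dimension is $N$.

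The operators $\partial_t+h$ and $\partial_{h_\alpha}+tx^\alpha$ commute and preserve the relations. By uniqueness of the reduction, they define an integrable system (3). The matrix $A(\infty)$ represents multiplication by $h$ on the direct sum of the Jacobian rings of the faces, so its eigenvalues are the $c_a$. Finally, $A_{ij}$ has degree at most $1+(w_i-w_j)/d$ in $1/t$. The system for the functions $t^{w_i/d}y_i$ therefore has coefficients $O(1/t)$ at $0$. $\square$

Let $h\in\mathcal U$ and $C=\operatorname{diag}(c_a)$. An eigenvector $P_a$ of $A(\infty)$ has entries $b_i(\xi_a)$ on the face of $\xi_a$ and zeros elsewhere. We recall the classical theory of such systems [11], [18, Chapters 7 and 8].

- There is a unique formal fundamental matrix $\widehat H\,t^\Lambda e^{tC}$ with $\widehat H=P+O(1/t)$ and $\Lambda=\operatorname{diag}(\lambda_a)$. Its coefficients are algebraic if $h$ is.
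- Choose $\vartheta$ so that the numbers $\operatorname{Re}(c_ae^{i\vartheta})$ are distinct, and take $\delta>0$ small. On each sector $\vartheta+(j-1)\pi-\delta<\arg t<\vartheta+j\pi+\delta$, $j\in\mathbb Z$, there is a unique fundamental matrix $Y_j=H_jt^\Lambda e^{tC}$ with $H_j\sim\widehat H$. It is holomorphic in $h$, with locally uniform asymptotics.
- We have $H_{j+2}(e^{2\pi i}t)=H_j(t)$ and $Y_{j+1}=Y_jK_j$. The Stokes matrices $K_j$ are unipotent with unit diagonal.
- In the basis $Y_0$, the differential Galois group $\mathcal G$ over $\mathbb C(t)$ contains the $K_j$ (Ramis). It also contains the torus $T$ of matrices $\operatorname{diag}(\chi(c_a))$, where $\chi\in\operatorname{Hom}(\sum_a\mathbb Zc_a,\mathbb C^*)$.

Both $T$ and the $K_j$ lie in the identity component $\mathcal G^0$. Write $y=Y_0\gamma$. For a set $\Sigma$ of indices, let $V_\Sigma$ be the span of the corresponding columns of $Y_0$.

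**Lemma 4.** *The $\mathcal G^0$-stable spaces of solutions are exactly the spaces $V_\Sigma$ stable under all $K_j$. The index set of such a space depends neither on $\vartheta$ nor on the chosen monomials.*

**Proof.** By (H2), the weights of $T$ are distinct. So every $\mathcal G^0$-stable space has the stated form.

Conversely, let $V_\Sigma$ be stable under all $K_j$. Each $K_j$ has determinant one on it, so the maximal minors of the columns $\Sigma$ of $H_j$ agree for successive $j$. They define single-valued holomorphic functions on $\mathbb C^*$, bounded at infinity. By Lemma 3 they have moderate growth at $0$, so they are polynomials in $1/t$. Thus $V_\Sigma$ is cut out by linear equations over $\mathbb C(t)$, and it is $\mathcal G$-stable. The $c_a$ with $a\in\Sigma$ are the formal exponents of the resulting subsystem, and these are intrinsic. $\square$

The main step is the following lemma.

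**Lemma 5.** *Let $h\in\mathcal U$ and $1\le a\le N$.*

(i) *If $V_\Sigma$ is $\mathcal G^0$-stable and contains $y$, then $a\in\Sigma$.*

(ii) *If the face of $\xi_a$ is not a vertex, then $V_{\{1,\dots,N\}\setminus\{a\}}$ is not $\mathcal G^0$-stable.*

**Proof.** We first show that the truth of each assertion is locally constant in $(h,\xi_a)$. By integrability,

$$\partial_{h_\alpha}Y_j-B_\alpha Y_j=Y_jD_j$$

with $D_j$ independent of $t$. The entry $(D_j)_{ab}$ is $e^{(c_b-c_a)t}$ times a function of polynomial growth. For $a\ne b$, this exponential decays along some ray in the sector. Hence $D_j$ is diagonal. Moreover,

$$\partial_{h_\alpha}\gamma=-D_0\gamma,\qquad \partial_{h_\alpha}K_j=K_jD_{j+1}-D_jK_j.$$

Each entry of $\gamma$ or $K_j$ thus satisfies scalar homogeneous linear equations. Locally it vanishes everywhere or nowhere. By Lemma 4, these patterns of zeros decide (i) and (ii).

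Now fix a face $\varphi$, of dimension $p$. The pairs $(h,\xi)$ with $\xi$ critical for $h$ on $\varphi_{\mathbb C}$ form a vector bundle over $\varphi_{\mathbb C}$. The part over $\mathcal U$ is Zariski open, hence connected. It is therefore enough to prove the assertions at one such pair.

Let $\ell$ be a linear function whose set of maximizers on $\Omega$ is $\varphi$, and let $\xi$ lie in the relative interior of $\varphi$. Choose $h\in\mathcal U$ with rational coefficients close to those of $\ell-|x-\xi|^2$. Its maximizers on $\Omega$ are close to $\xi$. They lie in $\varphi$, because $\ell$ decreases at least linearly with the distance from $\varphi$. By (H2) there is only one maximizer $\xi_a$, and it is nondegenerate on $\varphi$.

Take $0<\vartheta<\pi/2$. Along $\arg t=\vartheta$ we have $\|y\|=O(|e^{c_at}|)$, and Laplace's method gives

$$\int_\varphi e^{th}\sim(2\pi/t)^{p/2}\Delta^{-1/2}e^{c_at}.$$

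Here $\Delta$ is the Hessian determinant of $-h$ on $\varphi$ at $\xi_a$, a nonzero algebraic number. On this ray exactly one nonzero term of $Y_0\gamma$ dominates, and the two estimates force its index to be $a$. The entry of $P_a$ for the monomial $1$ on $\varphi$ equals $1$. Therefore

$$\gamma_a=(2\pi)^{p/2}\Delta^{-1/2}. \tag{4}$$

This proves (i).

Suppose that (ii) fails. Then row $a$ of every $K_j$ is a row of the identity matrix. Hence row $a$ of $H_j^{-1}$ is independent of $j$; call it $r(t)$. As in Lemma 4, $r$ is a polynomial in $1/t$. Its coefficients are algebraic, because it is a row of $\widehat H^{-1}$. Now

$$r(t)\,y(t)=\gamma_a\,t^{\lambda_a}e^{c_at}.$$

The left side has a Laurent expansion at $0$ with algebraic coefficients. So $\lambda_a$ is an integer and $\gamma_a$ is algebraic. Since $p\ge1$, this contradicts (4) and the transcendence of $\pi$. $\square$

**Theorem 1.** *Let $\Omega$ be a polytope with algebraic vertices, and let $h\in k[x]$ have degree $d\ge2$ and satisfy* (H1).

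(i) *Under* (H2), *the master integrals and the vertex exponentials are linearly independent over $k$.*

(ii) *Under* (H3), *the $N_0$ master integrals are algebraically independent over $\mathbb E$. Consequently, linearity, the vertex values and* (2) *generate all polynomial relations over $\mathbb E$ among the moments $z_\varphi(u)$, $u\in k[x]$.*

**Proof.** The entries of $y$ are E-functions by Lemma 2. By Lemmas 4 and 5(i), the orbit $\mathcal G^0y$ spans the whole solution space.

(i) A linear relation over $\mathbb C(t)$ satisfied by $y$ is satisfied by its orbit, so it is trivial. Apply (E).

(ii) Let $\Gamma\subset k$ be a finitely generated additive group containing the vertex values of $h$, and put $L=\mathbb C(t)(e^{\alpha t}:\alpha\in\Gamma)$. The extension $L/\mathbb C(t)$ is Picard–Vessiot with commutative group. Hence the Galois group $\mathcal G_L$ of our system over $L$ is normal in $\mathcal G$, with commutative quotient. By the Galois correspondence,

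$$\operatorname{trdeg}_LL(y)=\dim\mathcal G_L\gamma.$$

The orbit $\mathcal G^0\gamma$ is irreducible and lies in no coordinate hyperplane. It therefore contains a point $\gamma'$ with no zero coordinate. By normality, $\dim\mathcal G_L\gamma=\dim\mathcal G_L\gamma'$.

Let $\mathfrak g$ be the Lie algebra of $\mathcal G$. By (H3), $T$ acts on the elementary matrices $E_{ab}$, $a\ne b$, through distinct nontrivial characters. So $\mathfrak g$ is spanned by diagonal matrices and some of the $E_{ab}$. Those $E_{ab}$ lie in $[\mathfrak g,\mathfrak g]\subset\operatorname{Lie}\mathcal G_L$.

By Lemma 5(ii), for each nonvertex index $a$ there is $b\ne a$ with $E_{ab}\in\mathfrak g$. The vector $E_{ab}\gamma'$ is a nonzero multiple of the $a$th unit vector. Hence $\dim\mathcal G_L\gamma'\ge N_0$.

The vertex entries of $y$ lie in $L$, so the other $N_0$ entries are algebraically independent over $L$. Apply (E) to $y$ together with the functions $e^{\alpha t}$, for $\alpha$ in a basis of $\Gamma$. The master integrals are then algebraically independent over $k(e^\alpha:\alpha\in\Gamma)$, and $\Gamma$ can be taken arbitrarily large. The last assertion follows from the reduction in Lemma 3. $\square$

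## 4. Certificates

We now allow arbitrary $F=\sum g_ie^{h_i}\in\mathcal E_n$, and write $F_t=\sum g_ie^{th_i}$.

### 4.1. Polynomial certificates

Let $h_1=4x^2(1-x^2)$ and $h_2=(1-x^2)^2$. The duplication formula for the gamma function gives $\int_0^1h_1^j=\int_0^1h_2^j$ for all $j$. Hence

$$\int_0^1e^{4x^2(1-x^2)}\,dx=\int_0^1e^{(1-x^2)^2}\,dx, \tag{5}$$

an instance of a formula of Besge [5]. The proof below uses monodromy at infinity, as in work on the polynomial moment problem [17]. Deligne's weights then rule out any contribution from higher dimensions.

**Theorem 2.** *There are no $m$ and $G_1,\dots,G_m\in\mathcal E_m$ such that $e^{h_1(x_1)}-e^{h_2(x_1)}=\sum_iS_iG_i$.*

**Proof.** Suppose that such an identity exists, and call its left side $F$.

*Step 1: introducing $t$.* The functions $e^h$, for distinct $h\in k[x]$, are linearly independent over $k[x]$. To see this, evaluate at a generic algebraic point and use the Lindemann–Weierstrass theorem. Also, if $f$ does not depend on $x_i$, the relation for $x_if$ identifies $f$ on a cell with $f$ on its facet. Hence $[F_t]\in(t-1)Q(\mathcal H)$ for a suitable $\mathcal H$, with the two terms of $F_t$ placed in one-dimensional cells.

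By Lemma 2, $Q(\mathcal H)/\mathcal D[F_t]$ is torsion-free. So $[F_t]=(t-1)L[F_t]$ for some $L\in\mathcal D$. For large $l$,

$$t^l\big(1-(t-1)L\big)F_t=g(x,t)e^{th_1}-\tilde g(x,t)e^{th_2}$$

is a sum of defining relations of $Q(\mathcal H)$ with coefficients polynomial in $t$. Here $g=\sum_jg_j(x)t^j$ is even in $x$, and $g(x,1)=1$.

Fix a transcendental number $s$ and replace every $t^je^{th}$ by $j!/(s-h)^{j+1}$. This operation commutes with derivatives in $x$ and with restrictions. It turns the two terms above into rational one-forms $\omega_1$ and $\omega_2$.

*Step 2: reduction to two variables.* Put $Y_{I,h}=\mathbb C^I\setminus\{h=s\}$. Form the double complex of algebraic forms on these varieties, with the de Rham differential and the oriented cubical boundary. By Step 1, $\omega_1-\omega_2$ is a coboundary. The filtration by cell dimension gives a spectral sequence of mixed Hodge structures [8, III, Section 8.1], with

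$$E_1^{-p,q}=\bigoplus_{|I|=p}H^q(Y_{I,h}).$$

The term $E_1^{-1,1}$ is pure of weight $2$. The differential $d_r$ into position $(-1,1)$ starts from a subquotient of a sum of groups $H^r(Y_{I,h})$. The hypersurface $\{h=s\}$ is smooth, so

$$H^r(Y_{I,h})\cong H^{r-1}(\{h=s\})(-1)$$

has weights at least $r+1$. These differentials therefore vanish for $r\ge2$. Consequently the class of $\omega_1-\omega_2$ lies in the image of $d_1$.

*Step 3: an invariant.* Let $Z_h=h^{-1}(s)$ for univariate $h$, and let $\psi$ be an odd function on $Z_{h_1}$. For a form $\omega$ on a one-dimensional cell with exponent $h$, put

$$\Theta(h,\omega)=\sum_{W\in k[x]:\ h=h_1\circ W}\frac{W(1)-W(0)}{\deg h}\sum_{\xi\in Z_h}\psi(W(\xi))\operatorname{Res}_\xi\omega,$$

with $\Theta=0$ for constant $h$. We claim that $\Theta$ vanishes on the image of $d_1$.

By the Bertini–Krull theorem, a nonconstant bivariate exponent can be written over $k$ as $f\circ V$, where $f$ is univariate and $V-a$ is irreducible for all transcendental $a$. The first cohomology of its cell is spanned by the forms $\mathrm d\log(V-a)$, $a\in Z_f$. On an edge where the restriction $V_e$ is nonconstant, such a form has residue $1$ on $V_e^{-1}(a)$ and $0$ elsewhere.

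Suppose that $f\circ V_e=h_1\circ W$. A loop around infinity permutes $Z_{f\circ V_e}$ by a single cycle $\sigma$. The fibres of $V_e$ are the orbits of $\sigma^{\deg f}$, those of $W$ are the orbits of $\sigma^4$, and $W\circ\sigma^2=-W$. There are two cases.

- If $4\nmid\deg f$, then $\psi\circ W$ sums to zero over $V_e^{-1}(a)$.
- If $4\mid\deg f$, then $W$ is constant on $V_e^{-1}(a)$. Write $W=\sum_{j<\deg V_e}x^jw_j(V_e)$. Then $w_j(a)=0$ for $j\ge1$, so these $w_j$ vanish because $a$ is transcendental. Thus $W=w\circ V_e$ with $f=h_1\circ w$.

In both cases, and also when $V_e$ is constant, the edge contributes

$$\frac1{\deg f}\sum_{w:\ f=h_1\circ w}\big(w(V_e(1))-w(V_e(0))\big)\,\psi(w(a)).$$

These contributions telescope around the square, which proves the claim.

*Step 4: evaluation.* The polynomial $h_2$ has no simple root, so it is not $h_1\circ W$ for a linear $W$. Thus $\Theta(h_2,\omega_2)=0$.

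Put $\partial=(1/h_1')\partial_x$ and $u_{j-1}=\sum_{i\ge j}(-\partial)^{i-j}(g_i/h_1')$. The residue of $\omega_1$ at $\xi$ is $-u_{-1}(\xi)$, an odd function of $\xi$. If these residues vanished, then $u_{-1}=0$, since the points $\xi$ are transcendental. Summing the identities $g_j=u_j'+h_1'u_{j-1}$ would then give $1=u'+h_1'u$ with $u$ rational. Such a $u$ has no finite pole, and no polynomial satisfies this equation.

So the residues are not all zero. Take $\psi(\xi)=\overline{\operatorname{Res}_\xi\omega_1}$. The solutions of $h_1=h_1\circ W$ are $W=\pm x$, and hence

$$\Theta(h_1,\omega_1)=\tfrac12\sum_\xi|\operatorname{Res}_\xi\omega_1|^2>0.$$

This contradicts Steps 2 and 3. $\square$

### 4.2. Certificates of bounded dimension

Semialgebraic objects are defined over the real algebraic numbers, and functions may take complex values. *Nash* means semialgebraic and smooth.

Put $p=2n+1$. Let $X$ be a smooth projective variety over $k$ with a birational morphism to $\mathbb P^p$, viewed as a compact real manifold. Let $\kappa$ be the pullback to $X$ of the Fubini–Study volume form $(1+|w|^2)^{-p-1}d\mathrm{vol}(w)$. Its integral is $\pi^p/p!$. We write $\kappa_j$ for its copy on the $j$th factor of $X^p$.

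We consider forms on $X^p$ depending on $(x,\theta,\tau_1,\dots,\tau_p)\in[0,1]^{3n+2}$. Such a form is *admissible* if it is a finite sum $\sum\eta_le^{H_l}$, with $\eta_l$ semialgebraic of class $C^1$ and $H_l$ Nash on the cube. For a form $\Phi$ of top degree, we write $\Phi\equiv0$ if

$$\Phi=\sum_{i=1}^{3n+2}S_iG_i+\mathrm d\eta \tag{6}$$

with $G_i$ and $\eta$ admissible, where $\mathrm d$ acts on $X^p$. By Stokes' formula, (6) certifies that $\int\Phi=0$.

For a small rational $\varepsilon>0$, put

$$s(\theta)=\frac1\varepsilon\Big(\frac{1+i\theta}{1-i\theta}\Big)^4,\qquad z(\theta,\lambda)=\frac{\lambda}{s(\theta)}.$$

Then $s(0)=s(1)$ and $s'/s=8i/(1+\theta^2)$.

Let $\mathcal R$ be the sum of the spaces $k(z)[x,(1-zh)^{-1}]$, where $h$ runs over the $h_i$ and their restrictions to faces of the cube. We view $\mathcal R$ inside $k[x]((z))$ and apply $\rho$ coefficientwise. The first step replaces the exponentials by a rational function.

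**Lemma 6.** *If $\rho(F)=0$, there is $U\in\mathcal R$ with $\rho(U)=0$ such that, for all small $\varepsilon$,*

$$U(x,1/s)\,s'e^{s}-F\,s'/s$$

*is a sum of terms $S_\theta G$, $S_{\tau_1}G$ and $S_{\tau_2}G$ with admissible functions $G$.*

**Proof.** Let $f=\rho(F_t)$. By Lemma 2, $\mathcal Df$ has a basis of E-functions $L_jf$ with $L_j\in k[t]\langle\partial_t\rangle$. Write $t^lf=\sum r_j(t)L_jf$ with polynomials $r_j$. Since $f(1)=0$, (E) gives $r_j(1)=0$. Hence

$$\widetilde F_t=\Big(t^l-\sum r_jL_j\Big)F_t=\sum_{i,m}g_{im}(x)\,t^me^{th_i}$$

satisfies $\widetilde F_1=F$ and $\rho(\widetilde F_t)=0$ for all $t$. Put

$$U=\sum_{i,m}\frac{m!\,g_{im}\,z^{m+1}}{(1-zh_i)^{m+1}}.$$

Its coefficient of $z^{j+1}$ is $\partial_t^j\widetilde F_t|_{t=0}$, so $\rho(U)=0$.

It remains to derive Cauchy's formula from the three operators. Write $\sim$ for equality modulo their images; $x$ is only a parameter. Let $h=h_i$, $w=s-h$ and $\omega=w'/w$, with primes denoting $\partial_\theta$. Repeated integration by parts in $\theta$ gives

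$$m!\,s'e^s/w^{m+1}\sim e^h\,\omega e^w.$$

Put $r=\tau_1$, $\tau=\tau_2$ and $E=e^{\tau rw}$. Direct differentiation gives

$$\begin{aligned}
S_r(r^2\omega e^{rw})-S_\theta(re^{rw})&=2r\omega e^{rw}-\omega e^w,\\
S_\tau(2r\omega E)&=2r^2w'E-2r\omega e^{rw}+2r\omega,\\
S_r\big((r^3-r)w'E\big)-S_\theta\big((r^2-1)wE\big)&=2r^2w'E,\\
S_r(r^2\omega)&=2r\omega-\omega,\\
S_\tau\Big(\frac{s'}{s-\tau h}\Big)+S_\theta\Big(\frac h{s-\tau h}\Big)&=\frac{s'}s-\omega .
\end{aligned}$$

Thus $\omega e^w\sim s'/s$. Multiply by $g_{im}e^{h_i}$ and sum. $\square$

We will show that $U$ satisfies a differential equation modulo the $S_i$, and then carry out the uniqueness proof for that equation by Stokes' formula. For this, the resolvent must itself be an integral of bounded dimension.

Call a form *tame* if it is Nash for $\lambda,\mu\in(0,1]$, with all other variables in their compact ranges. By Łojasiewicz's inequality, each of its derivatives is $O((\lambda\mu)^{-c})$ for some $c$. De Rham cohomology over $k(z)$ carries the Gauss–Manin connection $\nabla$.

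**Lemma 7.** *Let $\mathcal Y$ be smooth and projective over $k(z)$, of dimension at most $n$ and possibly disconnected. Let finitely many subquotients of $H^*_{\rm dR}(\mathcal Y)$ have bases $e_j$, written as columns, with $\nabla e_j=A_je_j$.*

*For all small $\varepsilon$, there are a variety $X$ as above, a tame $2p$-form $\tilde\kappa(\theta,\lambda)$ on $X$ with $\tilde\kappa(0,1)=\kappa$, and matrices $R_j(\theta,\lambda,\mu)$ of tame $2p$-forms with the following properties. Modulo $\mathrm d$ of tame forms,*

$$\partial_\theta\tilde\kappa=\partial_\lambda\tilde\kappa=0,\qquad R_j(\theta,\lambda,\lambda)=\tilde\kappa I,\qquad \partial_\mu R_j=-R_j\,\frac{A_j(z(\theta,\mu))}{s(\theta)}. \tag{7}$$

**Proof.** Embed $\mathcal Y$ in $\mathbb P^p$ by generic projection, and let $\mathcal X$ be the blow-up along $\mathcal Y$. Its cohomology contains that of $\mathcal Y$. It is self-dual by Poincaré duality, and semisimple by regularity and Deligne's theorem [8, II, 4.2.6]. So the dual of each given subquotient embeds in it.

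We obtain a row $\beta$ of linearly independent classes with $\nabla\beta=-\beta A_j$. The top cohomology of $\mathcal X$ is spanned by the class of $\kappa$. By duality, there is a column $\alpha$ of classes such that $\alpha\beta$ has top-degree part $[\kappa]I$.

To represent these classes by Nash forms, we use Jouanolou's device [12]. Embed $\mathcal X$ in $\mathbb P^p\times\mathbb P^M$, with the blow-up map as first component. Let $\mathcal J$ be the variety of pairs $(\Pi,\Pi')$ of rank one idempotent matrices whose images form a point of $\mathcal X$. It is affine and is an affine space bundle over $\mathcal X$. Thus global algebraic forms on $\mathcal J$ represent all our classes and provide primitives for all relations among them. Orthogonal projectors give a Nash section of $\mathcal J\to\mathcal X$. Under this section, a nonzero algebraic multiple of the closed form $(\operatorname{tr}\Pi\,\mathrm d\Pi\,\mathrm d\Pi)^p$ pulls back to $\kappa$.

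For small $\varepsilon$, all these data specialize over $0<|z|<2\varepsilon$. Pull the family $\mathcal X$ back by $z(\theta,\lambda)$ to $\mathbb R\times(0,2)$, which is Nash diffeomorphic to $\mathbb R^2$. A proper Nash submersion onto $\mathbb R^2$ is Nash trivial, also over the real algebraic numbers (Coste and Shiota [7]). So we may identify all fibres with the fibre $X$ at $(0,1)$. This gives closed tame forms $\alpha(\theta,\lambda)$, $\beta(\theta,\lambda)$ and $\tilde\kappa(\theta,\lambda)$ on $X$.

On the total space of $\mathcal J$, the equation $\nabla\beta=-\beta A_j$ reads $\mathrm d\beta=\mathrm dz\wedge(-\beta A_j+\mathrm d\zeta)$ with $\zeta$ algebraic. Cartan's formula then gives $\partial_\lambda\beta=-\beta A_j/s$ modulo $\mathrm d$ of tame forms. It gives the first part of (7) in the same way. Take $R_j$ to be the top-degree part of $\alpha(\theta,\lambda)\wedge\beta(\theta,\mu)$. $\square$

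**Lemma 8.** *Let $U\in\mathcal R$ satisfy $\rho(U)=0$. For all small $\varepsilon$ there is $X$ such that $U(x,1/s(\theta))\,\kappa_1\cdots\kappa_p\equiv0$, without use of $S_\theta$.*

**Proof.** *A triangular system.* Let $Y_i$ be the complement of $\{zh_i=1\}$ in affine $n$-space over $k(z)$, and let $D_i\subset Y_i$ be the divisor $\prod_lx_l(1-x_l)=0$. The group $H^n_{\rm dR}(Y_i,D_i)$ consists of top forms on all faces modulo Stokes' relations. Hence the differential module $\mathcal R/\sum_lS_l\mathcal R$ is a quotient of the sum of these groups.

Their weight filtrations are stable under $\nabla$ and have weights in $[0,2n]$. The graded pieces are subquotients of the cohomology of smooth projective varieties of dimension at most $n$ [8]. The kernel of $\rho$ inherits such a filtration, with $p$ steps.

Choose an adapted basis of this kernel, represented by columns $U_1,\dots,U_p$ over $\mathcal R$. Then $\rho(U_j)=0$ and

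$$\partial_zU_j=A_jU_j+\sum_{i<j}B_{ji}U_i+\sum_{l\le n}S_lW_{jl}. \tag{8}$$

Here $A_j$ and $B_{ji}$ are matrices over $k(z)$, the $W_{jl}$ are columns over $\mathcal R$, and Lemma 7 applies to the $A_j$. Modulo $\sum S_l\mathcal R$, the function $U$ is a $k(z)$-combination of the entries of the $U_j$. Take $\varepsilon$ so small that all these rational functions are regular for $x\in[0,1]^n$ and $0<|z|<2\varepsilon$.

*Truncation.* A polynomial with integral zero lies in $\sum S_lk[x]$. Indeed, $S_l(x_l^{a+1}u)=(a+1)x_l^au-u$ when $u$ does not involve $x_l$.

Let $V_j$ be $U_j$ with its terms of degree less than $J$ in $z$ removed. Then $U_j-V_j$ has entries in $\sum S_lk[x,z^{\pm1}]$. So the $V_j$ also satisfy (8), with the same matrices and new $W_{jl}$. Since $S_l$ acts coefficientwise, we may also remove the terms of $W_{jl}$ of degree less than $J-c$, where $c$ is independent of $J$. Only Laurent polynomials have been added. Thus $\varepsilon$, $X$ and the $R_j$ do not depend on $J$.

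*Flat forms.* Substitute $z=z(\theta,\lambda)$ and suppress $\theta$. Call a form *$q$-flat* if it is semialgebraic and $C^q$ for $0\le\lambda\le1$, with all derivatives of order at most $q$ vanishing at $\lambda=0$. For any $q$, the $V_j$ and $W_{jl}$ are $q$-flat when $J$ is large.

Let $R$ be a fixed tame form and let $\Phi$ be $q$-flat. The derivatives of order at most $q'$ of $R(\lambda,\lambda\tau)\Phi(\lambda\tau)$ are $O((\lambda\tau)^{q-c'})$, where $c'$ depends only on $R$ and $q'$. For large $q$, this product therefore extends by zero to a $q'$-flat form that vanishes at $\tau=0$. Similarly, multiplying $\Phi(\lambda)$ by a fixed form tame in $\lambda$ gives a $q'$-flat form for large $q$.

Write $\Phi\simeq0$ if, for every $q$ and all sufficiently large $J$, an identity (6) holds with $q$-flat $G_i$ and $\eta$, without $S_\theta$. Here $\lambda$ is a parameter.

*Induction.* We prove that $V_j\kappa_1\cdots\kappa_j\simeq0$, using only $\tau_1,\dots,\tau_j$ and the first $j$ copies of $X$.

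Work first on the $j$th copy, with $\tau=\tau_j$. Apply $S_\tau$ to $\tilde\kappa(\tau\theta,1-\tau+\tau\lambda)V_j(\lambda)$. The first two parts of (7) give

$$\kappa_jV_j(\lambda)\simeq\tilde\kappa(\theta,\lambda)V_j(\lambda)\simeq R_j(\lambda,\lambda)V_j(\lambda).$$

Next apply $S_\tau$ to $G=R_j(\lambda,\lambda\tau)V_j(\lambda\tau)$. Since $G$ vanishes at $\tau=0$, we get $\kappa_jV_j(\lambda)\simeq\partial_\tau G$. In this derivative the terms containing $A_j$ cancel, by (7) and (8). Therefore

$$\kappa_jV_j(\lambda)\simeq\frac\lambda s\sum_{i<j}R_j(\lambda,\lambda\tau)\,B_{ji}(\lambda\tau/s)\,V_i(\lambda\tau).$$

For $j=1$ the right side is zero. In general, multiply by $\kappa_1\cdots\kappa_{j-1}$ and use the induction hypothesis with $\lambda\tau$ in place of $\lambda$. The factor in front of $V_i$ is tame and has top degree on the $j$th copy. It does not involve $x$, the earlier variables $\tau_i$ or the earlier copies of $X$. It can therefore be moved inside all operators in the earlier certificates. This completes the induction.

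Finally, take $q=1$, choose $J$ large enough and set $\lambda=1$. Coefficients in $k(z)$ now depend only on $\theta$, so the statement for $U$ follows. $\square$

**Theorem 3.** *Let $n\ge1$, $p=2n+1$ and $F\in\mathcal E_n$. Then $\rho(F)=0$ if and only if there is a smooth projective variety $X$ over $k$, with a birational morphism to $\mathbb P^p$, such that*

$$\frac{F(x)}{1+\theta^2}\,\kappa_1\cdots\kappa_p\equiv0\quad\text{on }[0,1]^{3n+2}\times X^p. \tag{9}$$

*This space has real dimension $8n^2+11n+4$.*

**Proof.** Integrating (9) gives $\frac\pi4(\pi^p/p!)^p\rho(F)=0$. Conversely, take $U$ from Lemma 6. The certificate in Lemma 8 does not use $S_\theta$, so we may multiply it by $s'e^s$. Lemma 6 and the identity $s'/s=8i/(1+\theta^2)$ then give (9). $\square$

## 5. Examples and consequences

For a box, $N=(d+1)^n$. For the order statistic simplex $\{0\le x_1\le\dots\le x_n\le1\}$, we have $N=(d^{n+1}-1)/(d-1)$. Under (H1) and (H3), a normal density therefore leaves exactly $3^n-2^n$ unknown integrals on a box and $2^{n+1}-n-2$ on the simplex. This settles the elimination question of [4] for such data: no further polynomial equation over $\mathbb E$ can remove a variable.

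As an example, take $\Omega=\{0\le x\le y\le1\}$ and $h=-(u^2+uv+v^2)$, where $u=x+3$ and $v=y+1$. Condition (H1) holds because the quadratic form is definite. The critical values are listed in Table 1.

**Table 1.** Critical values for a bivariate normal order statistic integral

| Face | $\Omega$ | $x=y$ | $y=1$ | $x=0$ | $(0,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|---|---|---|
| $-4c_a$ | 0 | 4 | 12 | 27 | 52 | 76 | 112 |

The 21 positive differences are distinct. Hence the integrals of $e^h$ over the triangle and over its three edges are algebraically independent over $\mathbb E$.

More generally, under (H1) and (H3), the integral (1) is transcendental over $\mathbb E$ unless (2) reduces it to vertex terms. This always applies to $g=1$. By the Tarski–Seidenberg theorem, the finite optimal value of a semidefinite program with data in $\mathbb E\cap\mathbb R$ is algebraic over $\mathbb E$. So no such program, and in particular no level of the hierarchy in [4], gives such an integral exactly.

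Some questions remain open here. Theorem 1 does not cover curved domains, or exponents that violate (H1), such as the Gumbel exponent in [4]. Theorem 3 covers the iterated domains of [4] and all polynomial exponents, but it bounds only the dimension of a certificate and not its degree. We also do not know whether the power of $\pi$ in (9) can be removed, or whether the dimension can be made linear in $n$.
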